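# Minimax Robust Reduced Rank Regression in One or Two Rounds of Communication

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider reduced rank regression with $p$ predictors, $q$ responses, rank $r$ and noise without moments, when $n$ observations are spread over machines holding $m$ each. Chen, Liu and Mao (2022) reach the rate $\sqrt{r(p+q)\log n/n}$ by iterating from a consistent initial estimator, under a signal condition and restrictions on $p$ and $q$. We attain the minimax rate in two rounds whenever $m\gtrsim p+\log(nq)$, with no initial estimator and no signal condition. One round suffices if messages are longer by logarithmic factors. The rate is $\sqrt{\min\{r(q+\kappa p),pq\}/n}$, where $\kappa\in[1,q]$ measures dependence among the noise coordinates. For bounded $\kappa$, we also recover the rank at the optimal signal level $(pq)^{1/4}/\sqrt n$, up to an explicit term due to the intercept.

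**Keywords** Reduced rank regression, Distributed estimation, Heavy-tailed noise, Minimax rate, Rank recovery

**MSC(2020)** 62H12, 62C20

## 1 Introduction

Multi-response regression fits $q$ related learning tasks with the same $p$ predictors. We observe $n$ independent and identically distributed pairs satisfying
$$Y_i=\Theta^TX_i+\varepsilon_i=\alpha+B^TZ_i+\varepsilon_i,\qquad X_i=(1,Z_i^T)^T\in\mathbb R^{p+1}.\tag{1.1}$$
The matrix $\Theta\in\mathbb R^{(p+1)\times q}$ consists of the intercept row $\alpha^T$ and the slope matrix $B$, and has rank at most $r$. Each noise coordinate has $\tau$-quantile zero but need not have a mean. The data are held by $L=n/m\ge2$ machines. In one *round*, a centre may broadcast, and each machine then sends it one message.

The main theorem of Chen, Liu and Mao (2022, Theorem 4.4) gives Frobenius error $O_{\mathbb P}(\sqrt{r(p+q)\log n/n})$ after sufficiently many iterations, each with messages of length $O(pq)$. It assumes an initial estimator with error $a_n=o(1)$, together with $q\lesssim a_n^{-2}$, $rp=o(m)$ and $m\ge n^c$. For the initial estimator they propose, this forces $m\gtrsim rq(p+q)$. Both this theorem and their rank recovery theorem need the $r$th singular value to be at least of order $\sqrt{(p+q)\log n/n}$.

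We improve these results under the single size condition $m\gtrsim p+\log(nq)$. It allows $p$ proportional to $m$, and $q$ and $L$ exponential in $m$. For independent noise coordinates we prove the following.

1. Two rounds with messages of length $O(pq)$ give the minimax rate $\sqrt{r(p+q)/n}$. No initial estimator, signal condition or knowledge of $r$ is needed.
2. One round gives the same rate with messages longer by logarithmic factors.
3. The rank of $B$ can be recovered at the optimal signal level $(pq)^{1/4}/\sqrt n$. The same holds for $\Theta$, up to an explicit additional term.

We also find the minimax rate for every degree of dependence among the noise coordinates.

The method rests on symmetry. The difference of two observations has symmetric noise, so a local robust fit to differences has a symmetric error, and averaging leaves no bias. The main technical step shows that this error is sub-Gaussian at scale $m^{-1/2}$ in every direction, outside an exponentially rare event, even when $p\asymp m$. Differencing removes the intercept, which we recover separately.

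### 1.1 Notations

We write $|v|$ for the Euclidean norm. For a matrix $A$, the symbols $A_j$, $d_i(A)$, $\|A\|$ and $\|A\|_F$ denote its $j$th column, $i$th largest singular value, operator norm and Frobenius norm. For symmetric $A$, $\lambda_i(A)$ is the $i$th largest eigenvalue. Put $x_+=\max(x,0)$ and $\mu=\mathbb EZ_1$. Positive constants $c,C$ may vary between lines and never depend on $n,m,p,q,r,\kappa$ or $\Theta$.

## 2 Related Work

For pooled data with Gaussian noise, Bunea et al. (2011) obtained the rate $\sqrt{r(p+q)/n}$ by singular value truncation, which we also use. Their rank guarantee requires a signal of order $\sqrt{(p+q)/n}$, as does that of Bing and Wegkamp (2019) for small ranks. The smaller scale $(pq)^{1/4}$ is known in matrix denoising (Benaych-Georges and Nadakuditi, 2012; Cai and Zhang, 2018). Sample splitting to remove the effect of unknown noise variances on a spectrum also appears there (Chen, Cheng and Fan, 2021; Bao et al., 2026).

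In distributed quantile regression, local bias limits the number of machines that averaging can use (Volgushev et al., 2019). This motivated iterative methods such as that of Tan et al. (2022). The closest successor to Chen, Liu and Mao (2022) is Hu et al. (2026). They remove the logarithm and allow $m\gtrsim p+\log m$, for independent sub-Gaussian noise entries and $r(p+q)\lesssim n$. Their number of rounds depends on $\|B\|_F$ and is logarithmic when $m\asymp p$. They also treat sparse adversarial outliers, which we do not.

Several of our ingredients are borrowed. Pairwise differencing is classical (Honoré and Powell, 1994), as is unbiasedness through symmetry (Andrews, 1986). Rosenblatt and Nadler (2016) study averaged M-estimators when $p\asymp m$. Quantiles of local quantiles are used by Humbert et al. (2023). Portnoy and Koenker (1997) retain the observations near a pilot hyperplane, and we combine this with the weighting of Horvitz and Thompson (1952).

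## 3 Proposed Method

### 3.1 Symmetrized Low-Rank Slope Estimator

Machine $k$ forms three disjoint sets $H_{k,0},H_{k,1},H_{k,2}$ of $s=2\lfloor m/6\rfloor$ observations each. We call $\bigcup_kH_{k,h}$ *fold $h$*. Each $H_{k,h}$ is divided into $s/2$ disjoint pairs $(i,i')$. For every response $j$, let
$$\hat B^{(k,h)}_j\in\arg\min_{\beta\in\mathbb R^p}\sum_{(i,i')}\log\cosh\{Y_{ij}-Y_{i'j}-(Z_i-Z_{i'})^T\beta\},\qquad \bar B^{(h)}=\frac1L\sum_k\hat B^{(k,h)}.\tag{3.1}$$

Fix a tuning constant $C_0$, and let $\kappa$ be the dependence index in (C4) below. For $N\in\{m,n\}$, let $\mathcal T_N(M)$ be the truncated singular value decomposition of $M$ of smallest rank such that
$$\|M-\mathcal T_N(M)\|^2\le C_0(q+\kappa p)/N,\qquad\|M-\mathcal T_N(M)\|_F^2\le C_0pq/N.$$
Let $\mathcal P_N(M)$ be obtained by projecting each column $\mathcal T_N(M)_j$ onto the ball with centre $M_j$ and radius $\rho_N$, where $\rho_N^2=C_0\{p+\log(nq)\}/N$. The slope estimator and the pilot used for residuals are
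$$\hat B=\mathcal T_n(\bar B^{(0)}),\qquad\check B=\mathcal P_n(\bar B^{(0)}).$$

### 3.2 Two-Round Estimator and Rank Selection

Let $u_1<\dots<u_L$ be the expected order statistics of $L$ independent variables with law
$$\mathrm{Beta}(\lceil\tau s\rceil,\ s+1-\lceil\tau s\rceil).\tag{3.2}$$
Choose $l$ and $w\in[0,1)$ with $(1-w)u_l+wu_{l+1}=\tau$. They exist by Lemma A.3 and depend only on $s,L,\tau$.

> **Algorithm 1.**
>
> 1. Machine $k$ sends $\hat B^{(k,h)}$ for $h=0,1,2$, and its covariate means on $H_{k,1}$ and $H_{k,2}$.
> 2. The centre broadcasts $\check B$. For each $j$ and $h=1,2$, machine $k$ returns the $\lceil\tau s\rceil$th smallest of the residuals $Y_{ij}-Z_i^T\check B_j$, $i\in H_{k,h}$.
> 3. For each $(j,h)$, the centre sorts these values as $Q_{(1)}\le\dots\le Q_{(L)}$ and sets $\hat\alpha_j^{(h)}=(1-w)Q_{(l)}+wQ_{(l+1)}$.
>
> **Output:** $\hat\Theta$, with intercept $\hat\alpha^{(1)}$ and slopes $\hat B$.

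Each machine sends $3pq+2p$ numbers in the first round and $2q$ in the second.

To select the rank, let $\bar Z^{(h)}$ be the covariate mean of fold $h$. For $h=1,2$, let $A_h$ be the coefficient matrix with slopes $\bar B^{(h)}$ and intercept $\hat\alpha^{(h)}+(\check B-\bar B^{(h)})^T\bar Z^{(h)}$. Put
$$\Gamma=\begin{cases}(A_1A_2^T+A_2A_1^T)/2,&\kappa p\le q,\\(A_1^TA_2+A_2^TA_1)/2,&\kappa p>q.\end{cases}$$
For $i\le\min(p+1,q)$ and a threshold $\nu>0$, define
$$\hat d_i=\sqrt{\lambda_i(\Gamma)_+},\qquad\hat r=\#\{i:\hat d_i\ge\nu\}.$$

### 3.3 One-Round Estimator

Without a second round, the machines must describe their residuals before knowing $\check B$. Machine $k$ builds a local pilot $\check\Theta^{(k)}$ with slopes $\check B^{(k)}=\mathcal P_m(\hat B^{(k,0)})$. Its $j$th intercept is the $\lceil\tau s\rceil$th smallest of $Y_{ij}-Z_i^T\check B_j^{(k)}$, $i\in H_{k,1}$. For $i\in H_{k,2}$, put
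$$e_{ij}=Y_{ij}-X_i^T\check\Theta^{(k)}_j,\qquad\pi_{ij}=\frac1{1+s|e_{ij}|/b_n},\qquad b_n=1+\frac{C_0\log(nq)}L.$$
The machine draws independent $\chi_{ij}\sim\mathrm{Bernoulli}(\pi_{ij})$. It sends $\hat B^{(k,0)}$, $\check\Theta^{(k)}$, the counts $\#\{i:e_{ij}\le0\}$, and the triples $(j,Z_i,Y_{ij})$ with $\chi_{ij}=1$. The centre can then evaluate the nondecreasing function
$$\Psi_j(x)=\frac1{sL}\sum_k\sum_{i\in H_{k,2}}\Big[\mathbb I(e_{ij}\le0)+\frac{\chi_{ij}}{\pi_{ij}}\big\{\mathbb I(Y_{ij}\le x+Z_i^T\check B_j)-\mathbb I(e_{ij}\le0)\big\}\Big].\tag{3.3}$$
Set $\tilde\alpha_j=\inf\{x:\Psi_j(x)\ge\tau\}$, or zero if this is infinite. The estimator $\tilde\Theta$ has intercept $\tilde\alpha$ and slopes $\hat B$.

## 4 Theoretical Properties

We work under four conditions.

**(C1)** The noise $\varepsilon_i$ is independent of $X_i$. Each $\varepsilon_{ij}$ has a $C_L$-Lipschitz density $f_j$ with $f_j(0)\ge c_0$, and $\mathbb P(\varepsilon_{ij}\le0)=\tau\in(0,1)$.

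**(C2)** For every unit vector $u$, $\mathbb E(u^TX_i)^2\ge c_1$ and $\mathbb E\exp\{c_2(u^TX_i)^2\}\le2$.

**(C3)** $m\ge C_1\{p+\log(nq)\}$.

**(C4)** The number $\kappa\in[1,q]$ satisfies $\mathbb E\prod_j\varphi_j(\varepsilon_{ij})\le\prod_j\{\mathbb E\varphi_j(\varepsilon_{ij})^\kappa\}^{1/\kappa}$ for all measurable $\varphi_j\ge0$.

Throughout, $C_0$ is a sufficiently large constant depending on $\tau,C_L,c_0,c_1,c_2$, and $C_1$ is then taken sufficiently large.

Conditions (C1) and (C2) are the distributional assumptions of Chen, Liu and Mao (2022), whose Hessian formula uses the independence of noise and covariates. Their conditions imply $p=o(m)$, $m\ge n^c$ and $q=O(n^2)$, and hence (C3).

Condition (C4) excludes no distribution, since $\kappa=q$ is always valid by Hölder's inequality. Independent coordinates give $\kappa=1$, and independent blocks of size at most $g$ give $\kappa=g$. For a Gaussian copula one may take the operator norm of the correlation matrix (Chen, Dafnis and Paouris, 2015, Theorem 1).

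Let $\operatorname{rank}\Theta\le r$, where $1\le r\le\min(p+1,q)$, and define
$$R=\min\{r(q+\kappa p),\,pq\},\qquad\omega^2=\frac{\sqrt{\kappa pq}+\kappa r}n+\frac{\{p+\log(nq)\}R}{n^2}.\tag{4.1}$$
We treat the two-round method first, then the one-round method, and finally the lower bounds. All proofs are in the Appendix.

**Theorem 4.1.** *Under (C1)–(C4), for every $\nu>0$,*
$$\mathbb P\Big(\max_i|\hat d_i-d_i(\Theta)|\ge\nu\Big)\le C\omega^2/\nu^2+C/n.$$
*In particular, $\mathbb P(\hat r=r)\to1$ if $d_r(\Theta)\ge2\nu$, $\nu/\omega\to\infty$ and $n\to\infty$. If $A_h$ is replaced by $\bar B^{(h)}$, the same statements hold for $B$, after one round and without the second fraction in $\omega^2$.*

Suppose $\kappa=O(1)$. The first fraction in $\omega^2$ is then of order $\sqrt{pq}/n$, and it dominates when $r(p+q)\{p+\log(nq)\}\lesssim n\sqrt{pq}$. Under the conditions of Chen, Liu and Mao (2022), the second fraction is $o\{(p+q)/(nL)\}$. Our signal requirement is therefore weaker than theirs throughout their regime. The gain is polynomial when $L$ and $\max(p/q,q/p)$ grow polynomially.

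**Theorem 4.2.** *Under (C1)–(C4), for every $x>0$,*
$$\mathbb P\big(\|\hat\Theta-\Theta\|_F^2>xR/n\big)\le C/x+C/n.$$
*In particular, $\|\hat\Theta-\Theta\|_F=O_{\mathbb P}(\sqrt{r(p+q)/n})$ when $\kappa=O(1)$.*

The bound is uniform over all $\Theta$ of rank at most $r$. When $\hat r=r$, truncating $\hat\Theta$ at rank $\hat r$ at most doubles its error.

**Theorem 4.3.** *Under (C1)–(C4), the one-round estimator $\tilde\Theta$ satisfies the bound of Theorem 4.2. Each machine sends at most $Cb_npq\log m$ numbers in expectation, which is $O(pq\log m)$ when $L\ge\log(nq)$.*

The next result applies even to procedures that see the pooled data.

**Theorem 4.4.** *Let $n\ge\max(p,2)$, $\kappa\in[1,q]$ and $1\le r\le\min(p,q)$. Consider the models (1.1) with $\alpha=0$, $Z_i\sim N(0,I_p)$, and Gaussian noise with unit marginal variances satisfying (C1) and (C4).*

*(a) For every estimator $\Theta^*$, some such model of rank at most $r$ has $\mathbb P(\|\Theta^*-\Theta\|_F^2\ge cR/n)\ge1/3$.*

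*(b) Let $r\le\lceil\min(p,q)/2\rceil$. Every rank estimator errs with probability at least $1/3$ in some such model of rank $r-1$ or $r$ whose nonzero singular values are all at least $c(\kappa pq)^{1/4}/\sqrt n$.*

Thus Theorems 4.2 and 4.3 are rate optimal for every $\kappa$. Chen, Liu and Mao (2022) state no condition on the joint law of the noise coordinates. Part (a) shows that their rate requires one: at $\kappa=q$, the minimax squared error is of order $pq/n$ even for rank one. This is why we compare at $\kappa=O(1)$.

## 5 Conclusion

Heavy-tailed reduced rank regression can be solved at the pooled minimax rate in one or two rounds once $m\gtrsim p+\log(nq)$. The method needs independence of noise and covariates, an upper bound on $\kappa$, and a large enough tuning constant. We have not shown that the logarithmic factors in the one-round message length are necessary. The same is true of the terms in $\omega^2$ other than $\sqrt{\kappa pq}/n$.

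## Appendix: Proofs

### A.1 Preliminaries

The unit sphere of $\mathbb R^d$ has a $1/4$-net of size at most $9^d$. We also use the following published results.

**(T1)** Let $\sigma$ be uniform on $\{\pm1\}^t$, and let $\sigma^{(i)}$ be $\sigma$ with coordinate $i$ flipped. If $\sum_i\{\varphi(\sigma)-\varphi(\sigma^{(i)})\}^2\le v$ everywhere, then $\mathbb Ee^{\varphi-\mathbb E\varphi}\le e^{v/4}$ (Boucheron et al., 2013, Section 5.2).

**(T2)** If independent variables satisfy $\sum_i\mathbb E|S_i|^d\le d!\,vb^{d-2}/2$ for all integers $d\ge2$, then $\mathbb P(|\sum_i(S_i-\mathbb ES_i)|\ge x)\le2e^{-x^2/(2v+2bx)}$ (Boucheron et al., 2013, Section 2.8).

**(T3)** Suppose independent pairs $(U_i,V_i)$ satisfy $\operatorname{Var}\mathbb E\{\varphi(U_i)\mid V_i\}\le\varrho^2\operatorname{Var}\varphi(U_i)$ for all square-integrable $\varphi$. Then the same inequality holds for the vectors $(U_i)_i$ and $(V_i)_i$ (Witsenhausen, 1975).

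**(T4)** A real variable with a log-concave density lies on each side of its mean with probability at least $1/e$ (Lovász and Vempala, 2007). Suppose its density is $e^{-V}$ on an interval, with $V''\ge\gamma>0$. Then it is an increasing $\gamma^{-1/2}$-Lipschitz function of a standard normal variable (Caffarelli, 2000). Consequently, its 1-Lipschitz functions have variance at most $1/\gamma$.

By integrating out one observation at a time, (C4) extends to functions $\varphi_j$ of the whole noise column $(\varepsilon_{ij})_i$. It also holds conditionally on the covariates, which we denote by $\mathbf Z$. Applying it to $e^{x\varphi_j}$ and expanding at $x=0$ gives, for bounded $\varphi_j$,
$$\operatorname{Var}\Big(\sum_j\varphi_j\Bigm|\mathbf Z\Big)\le\kappa\sum_j\operatorname{Var}(\varphi_j\mid\mathbf Z).\tag{A.1}$$

A $C_L$-Lipschitz density is bounded by $\sqrt{C_L}$. Let $G=G_{j,v}$ be the distribution function of $\varepsilon_{1j}-Z_1^Tv$. Its density $g(x)=\mathbb Ef_j(x+Z_1^Tv)$ is $C_L$-Lipschitz and at least $c_0-C|x|-C|v|$. Taylor's formula gives $G(-\mu^Tv)=\tau+O(|v|^2)$. Hence there are constants $a\in(0,1/2]$, $a_0>0$ and $C_2\ge1$ such that, for $|v|\le a_0$, the $\tau$-quantile $t_v$ of $G$ satisfies
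$$g\ge c_0/2\ \text{ on }[-2a,2a],\qquad t_v=-\mu^Tv+O(|v|^2),\qquad|t_v|\le C_2|v|\le a/2.\tag{A.2}$$
In particular,
$$|G(x)-\tau|\le ac_0/4\ \Longrightarrow\ |x|\le a\ \Longrightarrow\ |x-t_v|\le2|G(x)-\tau|/c_0.\tag{A.3}$$
A variable $U$ with law (3.2) is a uniform order statistic. It satisfies
$$\mathbb E(U-\tau)^2\le C/s,\qquad\mathbb P(|U-\tau|>ac_0/4)\le2e^{-cs}.\tag{A.4}$$
We take $C_1$ large enough that $2\rho_m\le a_0$.

### A.2 The slope estimator

**Lemma A.1.** *For each $(k,h,j)$ there is a vector $\Delta_j^{(k,h)}$, depending only on the covariates and the $j$th noise coordinates in $H_{k,h}$, such that for all $u\in\mathbb R^p$,*
$$\mathbb E\{\exp(u^T\Delta_j^{(k,h)})\mid\mathbf Z\}\le e^{C|u|^2/m},\qquad\mathbb P(\hat B_j^{(k,h)}-B_j\ne\Delta_j^{(k,h)})\le Ce^{-cm}.$$

*Proof.* Put $t=s/2$, and let $W_i$ and $\eta_i$, $i\le t$, be the covariate and noise differences. The $W_i$ are centred and sub-Gaussian. Since $\operatorname{Var}(u^TZ_1)=\min_b\mathbb E(b+u^TZ_1)^2\ge c_1|u|^2$, we have $\mathbb EW_iW_i^T\succeq2c_1I$. Also $\mathbb P(|\eta_i|\le1)\ge c$. Given $\mathbf Z$ and all $|\eta_i|$, the signs $\sigma_i$ of the $\eta_i$ are independent and uniform.

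*Step 1: an event that does not involve the signs.* By (T2), a net and (C3), there are constants $K,\gamma_0$ such that, with probability at least $1-Ce^{-ct}$,
$$\sum_iW_iW_i^T\preceq KtI,\qquad\sum_i\mathbb I(|\eta_i|\le1)W_iW_i^T\succeq2\gamma_0tI.\tag{A.5}$$
Put $\gamma=\gamma_0/\cosh^2(2)$ and $\beta=\min\{\gamma_0,\gamma^2/(2K)\}$. We further require
$$\sum_{i\in\mathcal J}W_iW_i^T\preceq\beta tI\quad\text{whenever }\#\mathcal J\le\epsilon t.\tag{A.6}$$
For a unit vector $u$, $\mathbb E\exp\{c\sum_{i\in\mathcal J}(u^TW_i)^2\}\le2^{\#\mathcal J}$. So (A.6) fails with probability at most $9^p(2e/\epsilon)^{\epsilon t}e^{-c\beta t/2}$. This is at most $e^{-c't}$ for a small constant $\epsilon$ and large $C_1$.

Let $\mathcal E$ be the event that (A.5) and (A.6) hold. Fix $\mathbf Z$ and the $|\eta_i|$ in $\mathcal E$. Since $\epsilon t\ge1$, we have $|W_i|^2\le\beta t$ for all $i$.

*Step 2: a strongly convex surrogate.* Put $\rho^2=\epsilon/K$. Choose a smooth convex nondecreasing function $\psi$ with $\psi=0$ on $[0,\rho^2/4]$ and $\psi'=\gamma/2$ on $[\rho^2,\infty)$. The Hessian of $\psi(|x|^2)$ is positive semidefinite and equals $\gamma I$ for $|x|\ge\rho$. It is Lipschitz in operator norm, with a constant independent of $p$. Define
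$$F_\sigma(x)=\frac1t\sum_i\log\cosh(\sigma_i|\eta_i|-W_i^Tx)+\psi(|x|^2).$$
If $|x|\le\rho$, at most $Kt\rho^2=\epsilon t$ indices have $|W_i^Tx|>1$. By (A.5) and (A.6), the first term then has Hessian at least $\gamma I$. Thus $F_\sigma$ is $\gamma$-strongly convex on $\mathbb R^p$ for every $\sigma$. Its minimizer satisfies $T(-\sigma)=-T(\sigma)$, and so has mean zero.

*Step 3: the effect of sign flips.* Fix $\sigma$ and let $\delta_i=T(\sigma^{(i)})-T(\sigma)$. The functions $F_\sigma$ and $F_{\sigma^{(i)}}$ differ in one summand, so
$$\nabla F_\sigma(T(\sigma^{(i)}))=\vartheta_iW_i/t,\qquad|\vartheta_i|\le2.$$
Strong convexity gives $|\delta_i|^2\le4\beta/(\gamma^2t)$. Let $\mathsf H=\nabla^2F_\sigma(T(\sigma))\succeq\gamma I$. Since $|\tanh''|\le1$, Taylor's formula gives
$$\frac{\vartheta_iW_i}t=\mathsf H\delta_i+\frac1t\sum_{b=1}^tM_{bi}W_b+y_i,\qquad|M_{bi}|\le\frac{(W_b^T\delta_i)^2}2,\quad|y_i|\le C|\delta_i|^2\le\frac Ct.\tag{A.7}$$
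Let $\mathsf D$ be the matrix with columns $\delta_i$. Then
$$\sum_b|M_{bi}|\le\frac{Kt|\delta_i|^2}2\le\frac{2K\beta}{\gamma^2},\qquad\sum_i|M_{bi}|\le\frac{|\mathsf D^TW_b|^2}2\le\frac{\beta t\|\mathsf D\|^2}2.$$
The squared operator norm of a matrix is at most the product of its largest absolute row and column sums. Therefore $\|M\|\le\beta\sqrt{Kt}\,\|\mathsf D\|/\gamma$. The matrix with columns $W_i$ has norm at most $\sqrt{Kt}$, so the matrix form of (A.7) yields
$$\gamma\|\mathsf D\|\le2\sqrt{K/t}+\frac{K\beta}\gamma\|\mathsf D\|+\frac C{\sqrt t}.$$
As $K\beta/\gamma\le\gamma/2$, we obtain $\|\mathsf D\|\le C/\sqrt t$. Hence $\sum_i(u^T\delta_i)^2\le C|u|^2/t$ for every $\sigma$. By (T1), the vector $\Delta_j^{(k,h)}$ defined as $T(\sigma)$ on $\mathcal E$ and zero elsewhere satisfies the first claim.

*Step 4: removing the surrogate.* We have $\gamma|T(\sigma)|\le|\nabla F_\sigma(0)|=|t^{-1}\sum_i\sigma_i\tanh(|\eta_i|)W_i|$. Hoeffding's inequality, (A.5) and a net show that $|T(\sigma)|<\rho/2$, except with probability at most $9^pe^{-ct}$. In that case $T(\sigma)$ is a stationary point of the convex unpenalized loss, with positive definite Hessian. It is therefore the unique minimizer $\hat B_j^{(k,h)}-B_j$. ∎

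Let $\Delta^{(k,h)}$ be the matrix with these columns, and put $\Delta^{(h)}=L^{-1}\sum_k\Delta^{(k,h)}$. By (C3), all the identities in Lemma A.1 hold simultaneously with probability at least $1-C/n$.

**Lemma A.2.** *Let $(\Delta,N)$ be $(\Delta^{(k,h)},m)$ or $(\Delta^{(h)},n)$. Let $\Pi$ be a fixed orthogonal projection of rank $d$ on $\mathbb R^p$ or $\mathbb R^q$, as appropriate. For $x\ge0$, each of the following holds with probability at least $1-e^{-x}$:*
$$\begin{aligned}N\|\Pi\Delta\|^2&\le C(q+\kappa d+\kappa x),&N\|\Delta\Pi\|^2&\le C\kappa(p+d+x),\\N\|\Delta\|_F^2&\le Cp(q+\kappa x),&N|\Delta_j|^2&\le C(p+x).\end{aligned}$$
*Moreover, $\mathbb E\|\mathcal T_N(B+\Delta)-B\|_F^2\le CR/N$.*

*Proof.* Independence across machines gives $\mathbb E(e^{u^T\Delta_j}\mid\mathbf Z)\le e^{C|u|^2/N}$ in both cases. The fourth bound follows by a net. For unit vectors $u,v$, the conditional form of (C4) gives
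$$\mathbb E\exp(cN|\Delta^Tu|^2/\kappa)\le2^{q/\kappa},\qquad\mathbb E\exp(\lambda u^T\Delta v)\le\exp(C\kappa\lambda^2/N).$$
Nets applied to these two inequalities give the first and second bounds, respectively. Jensen's inequality over the $p$ rows gives $\mathbb E\exp\{cN\|\Delta\|_F^2/(\kappa p)\}\le2^{q/\kappa}$, and hence the third.

The squared error of $\mathcal T_N(B+\Delta)$ is always at most $2C_0pq/N+2\|\Delta\|_F^2$, which has $L^2$ norm at most $Cpq/N$. It remains to prove the bound $Cr(q+\kappa p)/N$.

With probability at least $1-2e^{-q/\kappa}$, we have $N\|\Delta\|^2\le C_0(q+\kappa p)$ and $N\|\Delta\|_F^2\le C_0pq$. The rank-$r$ truncation is a best rank-$r$ approximation in both norms, so on this event $\mathcal T_N(B+\Delta)$ has rank at most $r$. The error then has rank at most $2r$ and squared operator norm at most $4C_0(q+\kappa p)/N$. By the Cauchy–Schwarz inequality, the complementary event contributes at most $Cpq\,e^{-q/(2\kappa)}/N\le C\kappa p/N$. ∎

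Let $\Omega_0$ be the event that the identities of Lemma A.1 hold on fold 0, that $\max_j|\Delta_j^{(0)}|\le\rho_n$, and that $\max_{k,j}|\Delta_j^{(k,0)}|\le\rho_m$. It depends only on fold 0 and has probability at least $1-C/n$.

On $\Omega_0$, each ball in the definition of $\mathcal P_N$ contains $B_j$, so projection cannot increase the error. Thus $D=\check B-B$ and $D^{(k)}=\check B^{(k)}-B$ satisfy
$$\begin{aligned}\mathbb E\|D\|_F^2\mathbb I_{\Omega_0}&\le CR/n,&\max_j|D_j|&\le2\rho_n\ \text{ on }\Omega_0,\\\mathbb E\|D^{(k)}\|_F^2\mathbb I_{\Omega_0}&\le CR/m,&\max_j|D_j^{(k)}|&\le2\rho_m\ \text{ on }\Omega_0.\end{aligned}\tag{A.8}$$

### A.3 The two-round intercept

**Lemma A.3.** *Let $U_1,\dots,U_L$ be independent with law (3.2). The pair $(l,w)$ of Section 3.2 exists, and $\mathbb E(U_{(i)}-\tau)^2\le C/n$ for $i=l,l+1$.*

*Proof.* Since $s$ is large, the central limit theorem for the binomial law gives $\mathbb P(U_1\le\tau)\in[0.4,0.6]$. Put $l_0=\lceil L/20\rceil$. The probability $\mathbb P(U_{(l_0)}>\tau)$ is at most $0.6^2$ if $L\le20$, and at most $e^{-2L(0.35)^2}$ otherwise. Both numbers are below $1/e$. Order statistics of a log-concave law have log-concave densities, so (T4) gives $u_{l_0}<\tau$. Likewise $u_{L+1-l_0}>\tau$. Hence $(l,w)$ exists, with $l_0\le l\le L-l_0$.

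The law (3.2) has $V''\ge s-1$. So $U_k=T(g_k)$, where the $g_k$ are standard normal and $T$ is increasing and $(s-1)^{-1/2}$-Lipschitz.

Let $\Phi$ be the standard normal distribution function. Both $-\log\Phi$ and $-\log(1-\Phi)$ are convex. The sum of their second derivatives is continuous, positive and tends to one at $\pm\infty$, so it is at least $c$. For $i=l,l+1$, the density of $g_{(i)}$ therefore has $V''\ge1+c(l_0-1)\ge c'L$. By (T4), $\operatorname{Var}U_{(i)}\le C/(sL)$.

Finally, $\Phi'\ge c\Phi(1-\Phi)$, so
$$\mathbb E(g_{(l+1)}-g_{(l)})=\binom Ll\int\Phi^l(1-\Phi)^{L-l}\,dx\le C\binom Ll\int_0^1v^{l-1}(1-v)^{L-l-1}\,dv=\frac{CL}{l(L-l)}.$$
Thus $u_{l+1}-u_l\le C/(L\sqrt s)$. Since $u_l\le\tau<u_{l+1}$, the claim follows. ∎

**Lemma A.4.** *Condition on fold 0, suppose $\Omega_0$ holds, and let $h\in\{1,2\}$. There are vectors $\xi_h,\zeta_h$, depending only on fold $h$, such that*
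$$\hat\alpha^{(h)}-\alpha=-D^T\mu+\xi_h+\zeta_h$$
*with probability at least $1-C/n$, and*
$$\mathbb E\xi_h\xi_h^T\preceq\frac{C\kappa}nI,\qquad\mathbb E|\xi_h|^2\le\frac{Cq}n,\qquad\mathbb E|\zeta_h|^2\le C\rho_n^2\|D\|_F^2+\frac{Cq}{n^2}.$$

*Proof.* Fix $j$. The residuals are $\alpha_j+e_i$, where $e_i=\varepsilon_{ij}-Z_i^TD_j$ has distribution function $G=G_{j,D_j}$, density $g$ and $\tau$-quantile $t_j$. Write $[x]$ for $x$ clipped to $[-a,a]$, and put
$$S_j=(1-w)[Q_{(l)}-\alpha_j]+w[Q_{(l+1)}-\alpha_j].$$
The variables $G(Q_{(i)}-\alpha_j)$ are distributed as the $U_{(i)}$ of Lemma A.3. By (A.3) and (A.4), $S=\hat\alpha^{(h)}-\alpha$ except with probability $2Lqe^{-cs}\le C/n$.

For every real $x$,
$$\Big|[x]-t_j-\frac{G(x)-\tau}{g(t_j)}\Big|\le C\{G(x)-\tau\}^2.$$
For $|x|\le a$ this follows from Taylor's formula and (A.3). For $|x|>a$, the left side is bounded and $|G(x)-\tau|>ac_0/4$. Our choice of $(l,w)$ makes the linear term in $S_j$ have mean zero. Lemma A.3 and (A.2) therefore give
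$$\mathbb ES_j=-\mu^TD_j+O(|D_j|^2+1/n),\qquad\operatorname{Var}S_j\le C/n.\tag{A.9}$$

We next bound the dependence of $S_j$ on the covariates. Let $F_j$ be the distribution function of $\varepsilon_{1j}$. If $\varphi([e_1])$ is centred and square-integrable, then
$$\mathbb E\varphi([\varepsilon_{1j}-y])=\varphi(-a)F_j(y-a)+\varphi(a)\{1-F_j(y+a)\}+\int_{-a}^a\varphi(x)f_j(x+y)\,dx.$$
This function of $y$ has Lipschitz constant at most
$$C\Big(|\varphi(-a)|+|\varphi(a)|+\int_{-a}^a|\varphi|\Big)\le C\{\mathbb E\varphi([e_1])^2\}^{1/2},$$
because $g\ge c_0/2$ on $[-2a,2a]$. Substituting $y=Z_1^TD_j$ gives
$$\operatorname{Var}\mathbb E\{\varphi([e_1])\mid Z_1\}\le C|D_j|^2\operatorname{Var}\varphi([e_1]).$$
Clipping commutes with order statistics, so $S_j$ is a function of the $[e_i]$. By (T3) and (A.9), $\operatorname{Var}\mathbb E(S_j\mid\mathbf Z)\le C|D_j|^2/n$.

Set $\xi_h=S-\mathbb E(S\mid\mathbf Z)$ and $\zeta_h=\mathbb E(S\mid\mathbf Z)+D^T\mu$. The bounds for $\xi_h$ follow from (A.1) and (A.9). The $j$th coordinate of $\zeta_h$ has second moment at most $C(|D_j|^4+n^{-2}+|D_j|^2/n)$. Sum over $j$ and use $|D_j|\le2\rho_n$ and $1/n\le\rho_n^2$. ∎

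### A.4 Proof of Theorem 4.1

Condition on fold 0 and suppose $\Omega_0$ holds. By Lemmas A.1 and A.4, outside an event of probability $C/n$ we have $A_h=\Theta+\Xi_h+J_h$, where
$$\Xi_h=\begin{pmatrix}\xi_h^T-\mu^T\Delta^{(h)}\\\Delta^{(h)}\end{pmatrix},\qquad J_h=\begin{pmatrix}\zeta_h^T+(\bar Z^{(h)}-\mu)^T(D-\Delta^{(h)})\\0\end{pmatrix}.$$
The pairs $(\Xi_1,J_1)$ and $(\Xi_2,J_2)$ are independent. Since $|\mu|\le C$, Lemmas A.2 and A.4 give, for fixed projections of rank $d$,
$$\mathbb E\|\Pi\Xi_h\|^2\le\frac{C(q+\kappa d)}n,\qquad\mathbb E\|\Xi_h\Pi\|^2\le\frac{C\kappa(p+d)}n,\qquad\mathbb E\|\Xi_h\|_F^2\le\frac{Cpq}n.\tag{A.10}$$
We also have $\operatorname{Cov}\bar Z^{(h)}\preceq CI/n$ and $\mathbb E(|u^T\Delta^{(h)}|^2\mid\mathbf Z)\le Cq|u|^2/n$. Hence
$$\mathbb E\|J_h\|^2\le C\rho_n^2\|D\|_F^2+Cpq/n^2.\tag{A.11}$$

*A deterministic bound.* Write $M'=M^T$ if $\kappa p\le q$, and $M'=M$ otherwise, so that $v^T\Gamma v=\langle A_1'v,A_2'v\rangle$. Let $\Pi_h$ project onto the column space of $\Theta'+J_h'$, which has dimension at most $r+1$. Put
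$$z_1=\max_h\|J_h\|,\qquad z_2=\max(\|\Pi_1\Xi_2'\|,\|\Pi_2\Xi_1'\|),\qquad z_3=\|(\Xi_1')^T\Xi_2'\|^{1/2},$$
and $z=z_1+z_2+z_3$. For a unit vector $v$ and $y=|\Theta'v|$, expansion gives
$$|v^T\Gamma v-y^2|\le2yz_1+z_1^2+2(y+z_1)z_2+z_3^2\le2yz+z^2.$$
If $y\ge3z$, then $y^2-2yz-z^2\ge(y-3z)^2$. So $|\sqrt{(v^T\Gamma v)_+}-y|\le3z$ in all cases. The Courant–Fischer formula now gives $\max_i|\hat d_i-d_i(\Theta)|\le3z$.

*The case $\kappa p\le q$.* Independence and (A.10) give $\mathbb Ez_2^2\le C\kappa p/n\le C\sqrt{\kappa pq}/n$. If $\Pi$ projects onto the row space of $\Xi_1$, then $z_3^2\le\|\Xi_1\|\,\|\Xi_2\Pi\|$. Conditioning on $\Xi_1$ gives $\mathbb Ez_3^2\le C\sqrt{\kappa pq}/n$.

*The case $\kappa p>q$.* Here $\mathbb Ez_2^2\le C(q+\kappa r)/n\le C(\sqrt{\kappa pq}+\kappa r)/n$. Divide the left singular vectors of $\Xi_1$ into consecutive blocks of size $g=\lceil q/\kappa\rceil$, with projections $P_0,P_1,\dots$. Then
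$$z_3^4\le\sum_{b\ge0}d_{bg+1}^2(\Xi_1)\|P_b\Xi_2\|^2,\qquad\sum_{b\ge0}d_{bg+1}^2(\Xi_1)\le\|\Xi_1\|^2+\frac{\|\Xi_1\|_F^2}g.$$
By (A.10), $\mathbb E(\|P_b\Xi_2\|^2\mid\Xi_1)\le Cq/n$, and the last sum has mean at most $C\kappa p/n$. Thus $\mathbb Ez_3^4\le C\kappa pq/n^2$.

Integrate over fold 0, using (A.8), (A.11) and $R\ge q$. In both cases $\mathbb Ez^2\mathbb I_{\Omega_0}\le C\omega^2$, and Markov's inequality proves the probability bound. If $\max_i|\hat d_i-d_i(\Theta)|<\nu\le d_r(\Theta)/2$, then $\hat r=r$. For $B$, use the same argument with $\Xi_h=\Delta^{(h)}$ and $J_h=0$. ∎

### A.5 Proof of Theorem 4.2

Lemma A.2 gives $\mathbb E\|\hat B-B\|_F^2\mathbb I_{\Omega_0}\le CR/n$. By Lemma A.4, (A.8) and $R\ge q$,
$$\mathbb E|-D^T\mu+\xi_1+\zeta_1|^2\mathbb I_{\Omega_0}\le C\,\mathbb E\|D\|_F^2\mathbb I_{\Omega_0}+Cq/n\le CR/n.$$
The exceptional events have total probability at most $C/n$. Markov's inequality completes the proof. ∎

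### A.6 Proof of Theorem 4.3

*Message length.* Given $X_i$ and the pilot, $e_{ij}$ has density at most $\sqrt{C_L}$. The expected number of triples per machine and response is therefore at most
$$Cs\int_0^1\frac{dx}{1+sx/b_n}+b_n\le Cb_n\log m.$$
Each triple has $p+2$ entries, and the rest of the message has $O(pq)$ entries.

*The local pilots.* Put $v_{kj}=|\check\Theta_j^{(k)}-\Theta_j|$ and $V_j=L^{-1}\sum_kv_{kj}^2$. Applying $G_{j,D_j^{(k)}}$ to the error of the local intercept gives a variable $U_{kj}$ with law (3.2). Let $\Omega_1$ be the part of $\Omega_0$ on which all $|U_{kj}-\tau|\le ac_0/4$. By (A.2)–(A.4), $\mathbb P(\Omega_1^c)\le C/n$, and on $\Omega_1$,
$$v_{kj}\le C(|D_j^{(k)}|+|U_{kj}-\tau|)\le C.$$
The last constant does not depend on $C_0$, because $|D_j^{(k)}|\le a_0$. Put $\sigma_j^2=|D_j|^2+1/n+V_j/L$. Then (A.4) and (A.8) give
$$\mathbb E\sum_j\sigma_j^2\,\mathbb I_{\Omega_1}\le CR/n.\tag{A.12}$$

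*The estimating function.* Condition on folds 0 and 1, suppose $\Omega_1$ holds, and fix $y$ with $2C_2|D_j|\le|y|\le a$. The weights in (3.3) have conditional mean one, so $\mathbb E\Psi_j(\alpha_j+y)=G_{j,D_j}(y)$. By (A.2), this differs from $\tau$ by at least $c_0|y|/4$, in the direction of the sign of $y$.

For $i\in H_{k,2}$, the difference of indicators in (3.3) vanishes unless $|e_{ij}|\le|X_i^Tu|$, where
$$u=(\alpha_j+y,\check B_j^T)^T-\check\Theta_j^{(k)},\qquad|u|\le z_k:=2|y|+v_{kj}\le C.$$
The $d$th absolute moment of the weighted difference is thus at most
$$C\,\mathbb E\big\{|X_i^Tu|(1+s|X_i^Tu|/b_n)^{d-1}\big\}\le C^dd!\,z_k(1+sz_k/b_n)^{d-1}.$$
For $d\ge2$, the whole summand in (3.3) therefore has $d$th absolute moment at most $C^dd!\,(1+sz_k^2/b_n)(1+sz_k/b_n)^{d-2}$. So (T2) applies to $\Psi_j(\alpha_j+y)$ with
$$v=C\Big(\frac1n+\frac{y^2+V_j}{Lb_n}\Big),\qquad b=C\Big(\frac1n+\frac{|y|+\max_kv_{kj}}{Lb_n}\Big).$$

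We use this bound, together with the monotonicity of $\Psi_j$, in two ways. First, taking $y=\pm a$ and using $v_{kj}\le C$ gives, for large $C_0$,
$$\mathbb P(|\tilde\alpha_j-\alpha_j|>a)\le4e^{-c\min(n,Lb_n)}\le C/(nq).$$
Second, $\max_kv_{kj}\le\sqrt{LV_j}\le L\sigma_j$. Hence, for $2C_2\sigma_j\le y\le a$,
$$\mathbb P(|\tilde\alpha_j-\alpha_j|>y)\le4\exp\{-c\min(Lb_n,\,y/\sigma_j)\}.$$
Integrating and using $e^{-cLb_n}\le1/n$ gives $\mathbb E\min\{(\tilde\alpha_j-\alpha_j)^2,a^2\}\le C\sigma_j^2$.

By the first bound, all $q$ errors are at most $a$, except with probability $C/n$. Markov's inequality, (A.12) and the bound for $\hat B$ in Section A.5 finish the proof. ∎

### A.7 Proof of Theorem 4.4

For an integer $1\le g\le\kappa$, form $q'=\lfloor q/g\rfloor$ blocks of $g$ responses. Give the responses in each block the same Gaussian noise variable, shifted to have $\tau$-quantile zero. Different blocks and leftover responses have independent noise. Condition (C4) holds by Hölder's inequality.

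Let $B$ repeat each column of $B'\in\mathbb R^{p\times q'}$ over one block, with zero leftover columns. The experiment is equivalent to regression with coefficient $B'$ and independent standard normal noise, and $d_i(B)=\sqrt g\,d_i(B')$.

(a) Restrict $B'$ to a coordinate subspace of dimension $K$. Put on it a Gaussian prior with any centre and covariance $I/n$. The posterior is Gaussian, with a precision matrix $\Lambda$ satisfying $\mathbb E\operatorname{tr}\Lambda=2nK$.

Let $\gamma\sim N(0,I_K)$ be independent of the data. By Anderson's inequality, the squared error of any estimator of $B'$ stochastically dominates
$$\gamma^T\Lambda^{-1}\gamma\ge|\gamma|^4/(\gamma^T\Lambda\gamma).$$
The events $|\gamma|^2\ge cK$ and $\gamma^T\Lambda\gamma\le8nK$ each have probability at least $3/4$. So the squared error for $B$ is at least $cgK/n$ with probability at least $1/2$.

Taking $g=1$ and the first $r$ rows gives $gK=rq$. Taking $g=\lfloor\kappa\rfloor$ and the first $\min(r,q')$ columns gives $gK\ge p\min(r\kappa,q)/2$. Both subspaces consist of matrices of rank at most $r$, and the larger value of $gK$ is at least $R/4$. Since the prior centre is arbitrary, the bound for $r=1$ persists under any lower bound on $d_1(\Theta)$.

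(b) First let $r=1$ and $g=\lfloor\kappa\rfloor$. Compare $B'=0$ with the mixture $B'=\theta uv^T$, where $u$ and $v$ are independent and uniform on $\{\pm p^{-1/2}\}^p$ and $\{\pm(q')^{-1/2}\}^{q'}$.

The matrix $A=n^{-1}\sum_iZ_iZ_i^T$ satisfies $\|A\|\le16$ with probability at least $1-e^{-2n}$. Condition on such a design, and let $(\tilde u,\tilde v)$ be an independent copy of $(u,v)$. The $\chi^2$-divergence of the mixture from the null satisfies
$$1+\chi^2=\mathbb Ee^{n\theta^2(u^TA\tilde u)(v^T\tilde v)}\le\mathbb Ee^{n^2\theta^4(u^TA\tilde u)^2/(2q')}\le\Big(1-\frac{256n^2\theta^4}{pq'}\Big)^{-1/2}.$$
Here we used that $v^T\tilde v$ and $u^TA\tilde u$ are sub-Gaussian with variance proxies $1/q'$ and $\|A\|^2/p$.

For $\theta^2=c\sqrt{pq'}/n$ with small $c$, the unconditional total variation distance is at most $1/3$. One of the two error probabilities is then at least $1/3$. Under the alternative, $d_1(B)^2=g\theta^2\ge c'\sqrt{\kappa pq}/n$.

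For general $r$, reserve $r-1$ predictors and $r-1$ responses. Give them a fixed large multiple of the identity as coefficient matrix, and independent noise. Apply the construction above to the remaining variables, with $\kappa$ replaced by $\min(\kappa,q-r+1)$. Each of $p,q,\kappa$ decreases by a factor of at most two. ∎
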